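\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round,authoryear]{natbib}

\newcommand{\pun}{\alpha^{\mathrm{pun}}}
\newcommand{\rNE}{r^{i,\mathrm{NE}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\begin{center}
{\LARGE\bfseries Refunding the Tail: A Short Proof that Deposits Sustain Strict Nash-Threat Paths in Long Finitely Repeated Games\par}

\vspace{1.2em}

{Claude. Autonomous unpublished manuscript}
\end{center}

\bigskip

\begin{abstract}
Consider a finite stage-game, repeated with discounting, and a path of pure action profiles that Nash threats enforce over an infinite horizon with a uniform positive margin. Salizzoni, Mergoni Cecchelli, Plumb, Kamgarpour and Ashkenazi-Golan proved that voluntary, self-funded, refundable deposits make every sufficiently long truncation of such a path a subgame perfect outcome. We give a short, self-contained proof of their theorem at full strength. Each player deposits the per-period equivalent of her margin. Once the refund is worth as much as the tail that the horizon cuts off, every incentive constraint on the path is inherited from the infinite game in one line. The closing periods need no separate treatment. The resulting horizon threshold is smaller than the original one. For stationary paths with Nash-reversion strategies, the same argument reaches the shortest horizon that any self-funded deposit scheme allows.
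\end{abstract}

\noindent\textbf{Keywords:} Game theory; Repeated games; Deposits; Nash threats; Subgame perfect equilibrium

\section{Introduction}

Players who meet repeatedly can cooperate because each has something to lose. In the simplest arrangement they follow an agreed path and answer a deviation by playing a stage-game Nash equilibrium for ever \citep{friedman1971}. A known final date can destroy this arrangement. Nothing is left to lose in the last period, and if the stage-game has only one equilibrium, backward induction forces that equilibrium in every period.

Several remedies are known. Some exploit a multiplicity of stage-game equilibria \citep{benoit1985} or incomplete information \citep{kreps1982}. Others put money at risk. \citet{eswaran1986} sustain collusion with forfeitable bonds, and \citet{deng2014} studies a security deposit paid before a finitely repeated prisoner's dilemma. In \citet{akerlof1989}, deferred wages build up a fund that a worker loses if caught shirking. \citet{parilina2022} design payment schemes for dynamic games with a finite horizon.

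\citet{salizzoni2026} obtain a general result of this kind. In their model a player may hand a deposit to an intermediary in each period, and at the end she receives no more than she has paid in. Their main theorem (Theorem~3 there) concerns a finite stage-game with discounting and any path of pure action profiles that Nash threats enforce with a uniform positive margin. It states that suitable deposits sustain the path in subgame perfect equilibrium over every sufficiently long finite horizon.

Their proof, the only one we know of, cuts the horizon in two. In the early periods, half of the margin pays for the deposits and the other half absorbs a truncation error. This fails in a closing window of logarithmic length. A second estimate bounds the shortfall in that window, a terminal reward is scaled up to survive discounting across it, and the horizon is finally chosen to finance the reward.

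We prove the theorem without this division. A margin $\varepsilon$ pays exactly for a perpetual fee of $(1-\delta)\varepsilon$ per period, where $\delta$ is the discount factor. The infinite path therefore remains enforceable when the fee is charged. Now stop the game at date $T$ and return the fees. For large $T$ the refund is worth at least as much as the discarded tail. Stopping thus weakly raises the value of conforming, measured against the Nash threat, \emph{at all dates at once}, and no truncation error has to be absorbed.

Much of the construction comes from \citet{salizzoni2026}: the model, the strategies, the use of a constant deposit, the observation that the stake grows linearly while its present cost stays bounded, and the reasoning off the path. They also interpret the refund as a substitute for a continuation value. Summarising future play by a continuation value is standard \citep{abreu1990}, and repeated games with terminal payoffs appear in \citet{kandori1992}. Our contribution is to compare the refund directly with the tail \emph{net of deposits}. This one comparison replaces the closing window, both estimates and the scaled-up reward.

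It also gives better constants. The threshold grows like $1/\varepsilon$ as the margin shrinks, against $1/\varepsilon^2$ in the original proof. For stationary paths with Nash-reversion strategies it yields the exact minimal horizon. The closest work on that question is \citet{parilina2025}, who determine the minimal number of stages for their own payment scheme in the prisoner's dilemma, and we claim no priority for that special case.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:main} contains the theorem and its complete proof. The later sections are not needed for the proof. Section~\ref{sec:optimal} gives the matching lower bound for stationary paths, Section~\ref{sec:example} works out the prisoner's dilemma, and Section~\ref{sec:conclusion} closes the paper.

\section{Environment and mechanism}\label{sec:model}

The setting is that of \citet{salizzoni2026}.

\subsection{The stage-game}

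The game $G$ has a finite player set $N$, finite action sets $A^i$, and payoffs $r^i$ on $A:=\prod_{i\in N}A^i$, extended to mixed profiles by taking expectations. For each player $i$, fix a possibly mixed Nash equilibrium $\pun(i)$ of $G$ that is worst for her, and put
\[
\rNE:=r^i(\pun(i)),\qquad C^i:=\max_{a\in A}r^i(a)-\min_{a\in A}r^i(a).
\]

\subsection{The augmented finitely repeated game}

Fix a discount factor $\delta\in(0,1)$, a horizon $T\ge1$ and a \emph{deposit scheme} $d$, consisting of amounts $d^i_t\ge0$. Each period $t\le T$ has two moves, each simultaneous and publicly observed. At the action move the players choose a profile $a_t\in A$. At the deposit move that follows, each player $i$ either pays $d^i_t$, recorded as $p^i_t=1$, or declines, recorded as $p^i_t=0$. After the complete history $h_T=(a_t,p_t)_{t\le T}$ she receives a refund $w^i(h_T)$, and her total payoff is
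\[
\sum_{t=1}^{T}\delta^{t-1}\big(r^i(a_t)-p^i_td^i_t\big)+\delta^{T-1}w^i(h_T).
\]
The \emph{terminal-payoff rule} $w$ is \emph{feasible}, or self-funded, if $0\le w^i(h_T)\le\sum_{t\le T}p^i_td^i_t$ for all $i$ and $h_T$. We denote this game by $G^T_\delta(d,w)$.

A \emph{node} is the history of play preceding a move of either kind. A strategy profile is a \emph{subgame perfect equilibrium} if there is no node from which a player can raise her expected payoff by changing her own strategy.

\subsection{The infinite-horizon benchmark}

A \emph{target} is an infinite sequence $\mathbf a^\ast=(a^\ast_1,a^\ast_2,\dots)$ of pure action profiles. Let
\[
D^i_t:=\max_{x\in A^i}r^i(x,a^{\ast,-i}_t)
\]
be the best stage payoff that player $i$ can obtain at date $t$ when the others follow the target. The maximum includes her prescribed action. The target belongs to the class $\mathcal A^\ast$ if there are \emph{margins} $\varepsilon^i>0$ such that
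\begin{equation}\label{eq:margin}
\sum_{\tau=t}^{\infty}\delta^{\tau-t}r^i(a^\ast_\tau)\;\ge\;D^i_t+\sum_{\tau=t+1}^{\infty}\delta^{\tau-t}\rNE+\varepsilon^i
\qquad\text{for all } i\in N \text{ and } t\ge1.
\end{equation}

\section{Main result}\label{sec:main}

Fix a target. A history is \emph{on the path} if so far all players have taken the target actions and chosen to pay at every deposit move. Any other history has an earliest move at which someone failed to do so. The player responsible is the \emph{first deviator}, and if there are several at that move we take the one with the lowest index.

The \emph{truncated profile} $(\tilde\sigma,\tilde\rho)$ consists of an action rule $\tilde\sigma$ and a deposit rule $\tilde\rho$. On the path, the players take the target actions and pay. Off the path, with first deviator $j$, they play $\pun(j)$ and do not pay. We pair this profile with the feasible rule
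\begin{equation}\label{eq:refund}
w^i(h_T):=
\begin{cases}
0 & \text{if $i$ is the first deviator in $h_T$},\\[2pt]
\sum_{t=1}^{T}p^i_td^i_t & \text{otherwise}.
\end{cases}
\end{equation}
This is the rule of \citet{salizzoni2026} with the terminal reward set equal to the whole stake.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, let $\mathbf a^\ast$ satisfy \eqref{eq:margin} with margins $\varepsilon^i>0$, and let $B^i$ be any number such that $r^i(a^\ast_t)-\rNE\le B^i$ for all $t$. Take the constant deposits $d^i_t=d^i:=(1-\delta)\varepsilon^i$ and the rule \eqref{eq:refund}. Then $(\tilde\sigma,\tilde\rho)$ is a subgame perfect equilibrium of $G^T_\delta(d,w)$ for every horizon
\[
T\;\ge\;T^\ast:=\max_{i\in N}\ \frac{\delta\,(B^i-d^i)}{(1-\delta)\,d^i}.
\]
One may always take $B^i=C^i$, and then $T^\ast$ depends only on $G$, $\delta$ and the margins.
\end{theorem}

The case $B^i=C^i$ gives Theorem~3 of \citet{salizzoni2026}.

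\begin{proof}
Fix $T\ge T^\ast$ and a player $i$, and let the others follow $(\tilde\sigma,\tilde\rho)$. Adding a constant to $r^i$ changes neither her preferences nor the hypotheses, so assume $\rNE=0$. Write $r_t:=r^i(a^\ast_t)$ and drop the index $i$ from $d^i$, $\varepsilon^i$, $B^i$ and $D^i_t$.

At a node off the path the first deviator $j$ is already determined, so the others play $\pun(j)$ from then on whatever $i$ does. Her actions affect only her current stage payoff, for which $\pun(j)$ prescribes a best reply, and any further deposit is at best returned without interest. Conforming is therefore optimal. In particular, if $j=i$, her expected remaining payoff is at most $0$.

On the path, since $T\ge T^\ast$, her refund covers the tail net of deposits:
\begin{equation}\label{eq:tail}
Td\;\ge\;\frac{\delta\,(B-d)}{1-\delta}\;\ge\;\sum_{\tau=T+1}^{\infty}\delta^{\tau-T}(r_\tau-d).
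\end{equation}
By \eqref{eq:tail}, the choice of $d$, and \eqref{eq:margin}, the value of conforming from the start of any period $t\le T$ is
\begin{equation}\label{eq:key}
\begin{aligned}
V_t&:=\sum_{\tau=t}^{T}\delta^{\tau-t}(r_\tau-d)+\delta^{T-t}\,Td\\
&\;\ge\;\sum_{\tau=t}^{\infty}\delta^{\tau-t}(r_\tau-d)
\;=\;\sum_{\tau=t}^{\infty}\delta^{\tau-t}r_\tau-\varepsilon
\;\ge\;D_t.
\end{aligned}
\end{equation}
Now let $i$ use any strategy from a node on the path. Condition on the move at which she first leaves the path, if she does, and let $t$ be its period. Before period $t$ her payoffs are those of conforming. In period $t$ she earns at most $D_t$, whether she leaves at the action move or at the deposit move. As the first deviator she expects at most $0$ afterwards. Since $D_t\le V_t$, she does not gain.
\end{proof}

The theorem keeps the control on cost that the original construction provides. The deposits have present value below $\varepsilon^i$, and \eqref{eq:margin} remains true when the margins are reduced, so a longer horizon makes this value as small as desired. Halving the margins gives the bound $\varepsilon^i/2$ that \citet[Corollary~4]{salizzoni2026} use to derive their folk theorem.

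The refund need not grow with the horizon. Suppose that \eqref{eq:refund} is capped at a level $\bar w^i\ge0$ with $\delta(B^i-d^i)/(1-\delta)\le\bar w^i\le Td^i$. The same proof applies, with $\bar w^i$ in place of $Td$ in \eqref{eq:tail} and \eqref{eq:key}.

The threshold also improves. Condition \eqref{eq:margin} and $D^i_t\ge r^i(a^\ast_t)$ give $(1-\delta)\varepsilon^i\le\delta C^i$. The original proof takes a closing window of $M^i$ periods with $\delta^{-M^i}\ge 2C^i/((1-\delta)\varepsilon^i)$. It then finances a reward of at least $\delta^{1-M^i}C^i/(1-\delta)$ from deposits of $(1-\delta)\varepsilon^i/2$. Its threshold $T^\ast_{\mathrm{orig}}$ and ours, for $B^i=C^i$, therefore satisfy
\[
T^\ast\;<\;\max_{i\in N}\frac{\delta\,C^i}{(1-\delta)^2\,\varepsilon^i}
\;<\;\max_{i\in N}\frac{4\delta\,(C^i)^2}{(1-\delta)^3\,(\varepsilon^i)^2}
\;\le\;T^\ast_{\mathrm{orig}}.
\]

\section{Optimal horizon for stationary targets}\label{sec:optimal}

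One might hope to shorten the horizon further by varying the deposits over time or by changing the refund rule. If the target repeats a single profile and the players use $(\tilde\sigma,\tilde\rho)$, neither helps.

Let $a^\ast_t=a$ for all $t$, and put
\[
g^i:=r^i(a)-\rNE,\qquad b^i:=\max_{x\in A^i}r^i(x,a^{-i})-\rNE.
\]
Condition \eqref{eq:margin} becomes $\varepsilon^i\le g^i/(1-\delta)-b^i$. The target thus lies in $\mathcal A^\ast$ exactly when $g^i>(1-\delta)b^i$ for every $i$.

\begin{proposition}\label{prop:sharp}
Let $\mathbf a^\ast=(a,a,\dots)\in\mathcal A^\ast$ and let $T\ge1$. There are a deposit scheme $d$ and a feasible rule $w$ for which $(\tilde\sigma,\tilde\rho)$ is a subgame perfect equilibrium of $G^T_\delta(d,w)$ if and only if
\begin{equation}\label{eq:sharp}
T\;\ge\;\max_{i\in N}\ \frac{\delta\,b^i}{g^i-(1-\delta)b^i}.
\end{equation}
In that case the constant deposits $d^i=g^i-(1-\delta)b^i$ and the rule \eqref{eq:refund} suffice.
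\end{proposition}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main} with $\varepsilon^i=g^i/(1-\delta)-b^i$ and $B^i=g^i$.

For necessity, take any such pair $(d,w)$ and a player $i$, normalise $\rNE=0$, and drop the index $i$. Let $V_t$ be her value on the path from the start of period $t$, and let $W$ be her refund on the path. In period $t$ she could play a best reply to $a^{-i}$, decline this and all later deposits, and follow $\pun(i)$ from period $t+1$. Refunds are non-negative, so this is worth at least $b$. Hence $V_t\ge b$ for every $t\le T$.

We have $V_t-\delta V_{t+1}=g-d_t$ for $t<T$, and $V_T=g-d_T+W$. Adding these $T$ equations and using feasibility,
\[
\big(1+(1-\delta)(T-1)\big)\,b\;\le\;V_1+(1-\delta)\sum_{t=2}^{T}V_t\;=\;Tg+W-\sum_{t=1}^{T}d_t\;\le\;Tg.
\]
This rearranges to $\delta b\le T\big(g-(1-\delta)b\big)$, which gives \eqref{eq:sharp}.
\end{proof}

The proposition concerns the length of the game only. Uneven deposits may still be cheaper in present value, and \citet[Section~4]{salizzoni2026} give a linear program for the cheapest scheme.

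\section{Example: the repeated prisoner's dilemma}\label{sec:example}

Scale a symmetric prisoner's dilemma so that mutual defection pays $0$, defection against a cooperator pays $1$, and mutual cooperation pays $c\in(0,1)$. Permanent cooperation has $g^i=c$ and $b^i=1$, so it belongs to $\mathcal A^\ast$ exactly when $c>1-\delta$. In that case Proposition~\ref{prop:sharp} shows that the least horizon at which $(\tilde\sigma,\tilde\rho)$ can be sustained is
\[
T_{\min}=\left\lceil\frac{\delta}{c+\delta-1}\right\rceil,
\]
attained with the constant deposit $c+\delta-1$. This deposit is below the stage payoff $c$, so it respects the liquidity cap in the linear program of \citet{salizzoni2026}. The formula is therefore a closed form for the horizon that they compute numerically in their Figure~1.

For instance, let $c=1/2$ and $\delta=9/10$, and let cooperation against a defector pay $-1/4$. The largest margin is $\varepsilon^i=4$, and $C^i=5/4$. The original proof uses a closing window of $18$ periods, a reward of about $131.9$ and a deposit of $1/5$, which gives a threshold of $660$ periods. Theorem~\ref{thm:main} uses a deposit of $2/5$. It needs $20$ periods with $B^i=C^i$, and $3$ periods with $B^i=1/2$. At $T=3$ the values of conforming are $V_1=1.243$, $V_2=1.27$ and $V_3=1.3$, while a deviation is worth at most $1$.

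\section{Conclusion}\label{sec:conclusion}

For a target in $\mathcal A^\ast$, the deposit theorem of \citet{salizzoni2026} follows from two facts. The margin pays for a perpetual deposit, and the accumulated deposits eventually cover the tail that remains after paying it. The finite game then inherits its incentive constraints from the infinite one at every date. For stationary targets with Nash-reversion strategies, this argument already attains the shortest possible horizon. For other targets the threshold is sufficient, and we do not claim that it is minimal.

\end{document}
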